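# Optimal Dimension-Free Rates for Gaussian Processes with Signature Covariances and Inducing Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Toth and Oberhauser (2020) made Gaussian processes (GPs) with signature covariances scalable by using rank-one *inducing tensors*. We determine how many are needed. For paths of bounded length in an arbitrary Hilbert space, the best $N$ inducing tensors represent a depth-$M$ signature with worst-case error of exact order $N^{-3/2}(\log N)^{(\lfloor M/2\rfloor-2)_+}$, independently of sequence length and dimension. We also find the exact order for paths of finite $p$-variation, $p<2$, and for Itô processes, as well as the exponent for untruncated signatures. For $n$ sequences, the rank-one constraint multiplies the required number of inducing variables by $n^{1/3}$ in the worst case, up to logarithms. No recurrent system with a comparable number of states improves this exponent. The same method evaluates the signature kernel without bias from $N$ static kernel evaluations, with the optimal error $N^{-3/2+o(1)}$.

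## 1. Introduction

A signature represents a sequence by tensors of increasing order. After a static kernel or a wide neural network has been applied to the observations, these tensors are too large to store, and inference must access them indirectly. Three lines of work address this.

**Variational approaches.** Toth and Oberhauser (2020) condition the GP on rank-one tensors, whose covariances with a sequence can be computed in linear time. They explain the success of the method by the fact that sufficiently many such tensors span any given signature, and leave open how many. Lemercier et al. (2021) use signature coordinates instead. Burt et al. (2020) relate the required number of inducing variables to the spectrum of the kernel. Their upper bounds use eigenfunctions or data points as inducing variables, and neither is a rank-one tensor.

**Tensor approaches.** A signature has rank one at every level only for a straight line (Améndola et al., 2023). The closest work to ours is that of Galuppi and Santarsiero (2024), who bound the *exact* rank of level $m\ge3$ for an $l$-step sequence by $O(l^{m-2})$. Other compressed representations and fast algorithms have costs that grow with the dimension (Ferrucci et al., 2026; Shmelev and Salvi, 2026). The elementary dimension-free bound comes from Maurey's sampling argument (Pisier, 1981). It gives error $N^{-1/2}$ with $N$ rank-one terms.

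**Kernel approaches.** Dynamic programming and PDE solvers visit all $l^2$ pairs of observations (Király and Oberhauser, 2019; Salvi et al., 2021; Cass et al., 2025). Subsampling to a budget of $N$ static kernel evaluations gives error $N^{-1/2}$. Random features (Toth et al., 2023) are linear in $l$ and converge at the Monte Carlo rate.

**Our contribution.** We prove matching upper and lower bounds for three quantities: the number of inducing tensors for one path (Theorem 1), their number for a dataset (Theorem 2), and the number of evaluations needed to compute the kernel (Theorem 3). The main tool is an expansion of the signature into rank-one terms whose sizes we can count precisely. Signatures themselves form a nonlinear set, but this expansion shows that all of them are sparse in the same quantitative sense.

## 2. Background and Notation

**Sequences as paths.** Let $V$ be a real Hilbert space. A sequence $u_1,\dots,u_l$ and a static kernel $\kappa$ with reproducing kernel Hilbert space $V$ define the polygon through $\kappa(u_1,\cdot),\dots,\kappa(u_l,\cdot)$. Let $\mathcal X_p^L(V)$ be the set of continuous $x:[0,1]\to V$ with
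$$\sup_{t_0<\dots<t_k}\sum_i|x_{t_{i+1}}-x_{t_i}|^p\le L^p .$$
Unless stated otherwise, $1\le p<2$. Every such path can be reparametrized so that
$$|x_t-x_s|\le L|t-s|^{1/p}. \tag{1}$$
We write $x(I)$ for the increment over an interval $I$. The signature levels are the Young integrals
$$S_m(x)=\int_{t_1<\dots<t_m}dx_{t_1}\otimes\dots\otimes dx_{t_m}.$$
They are invariant under reparametrization and are the limits of the signatures of inscribed polygons, whose $p$-variation is no larger. The full signature $S=\sum_m S_m$ turns concatenation into multiplication. See Lyons et al. (2007) and Friz and Victoir (2010) for these facts.

**The feature space view.** Tensor spaces carry the Hilbert–Schmidt norm. Fix a depth $2\le M\le\infty$ and positive weights with $\sigma_m\le R^m$ for $m\ge1$. Put
$$\Phi(x)=(\sigma_mS_m(x))_{m\le M}\in\mathcal F=\bigoplus_{m\le M}V^{\otimes m},\qquad k(x,y)=\langle\Phi(x),\Phi(y)\rangle .$$
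Let $(f_z)_{z\in\mathcal F}$ be the centered GP with covariance $\langle z,z'\rangle$, and let $f_x=f_{\Phi(x)}$. For $Z\subset\mathcal F$,
$$\operatorname{Var}(f_x\mid f_Z)=\operatorname{dist}(\Phi(x),\operatorname{span}Z)^2 .$$

**Inducing tensors.** An inducing tensor is a $z\in\mathcal F$ with $z_m=v_{m,1}\otimes\dots\otimes v_{m,m}$ for every $m\ge1$. Zero factors are allowed. Define
$$e_N(x)=\inf_Z\operatorname{Var}(f_x\mid f_Z)^{1/2},\qquad e(N)=\sup_V\sup_{x\in\mathcal X_p^L(V)}e_N(x),$$
where $Z$ ranges over sets of at most $N$ inducing tensors.

Constants $c,C$, and those implicit in $\asymp$, may depend on $p,L,M$, the weights, and any fixed level or exponent. They never depend on $V$, the sequence length or the sample size.

## 3. From signatures to rank-one tensors

Put $h=\lfloor M/2\rfloor$ and
$$\gamma=\frac2p-\frac12,\qquad \theta=\begin{cases}(h-2)_+,&p=1,\\ 2(h-1)/p,&1<p<2.\end{cases}$$

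**Theorem 1.** *Let $N\ge2$.*

*(a) If $M<\infty$, then $e(N)\asymp N^{-\gamma}(\log N)^\theta$.*

*(b) If $M=\infty$, then $e(N)=N^{-\gamma+o(1)}$.*

*(c) If $p\ge2$, the supremum of $e_N(x)$ over all $V$ and all polygons in $\mathcal X_p^L(V)$ is infinite.*

*(d) Let $M<\infty$. Consider Itô processes in separable Hilbert spaces whose drift and diffusion coefficient (in Hilbert–Schmidt norm) are bounded by $L$, with their Itô signatures. Over this class,*
$$\sup\,(\mathbb E\,e_N(x)^2)^{1/2}\asymp N^{-1/2}(\log N)^{h-1}.$$

For bounded length and $M\le5$, the depths used by Toth and Oberhauser, the order is exactly $N^{-3/2}$. We derive the upper bounds in (a) and (b) here. The remaining proofs are in Appendices B and C.

**Dyadic boxes.** Given $t_1<\dots<t_m$ in $[0,1)$, let $D_i$ be the largest dyadic interval that contains $t_i$ and no other $t_j$. The resulting boxes $D=D_1\times\dots\times D_m$ form a partition $\mathcal B_m$ of the simplex. Write $|D|$ for the volume, and put $x(D)=x(D_1)\otimes\dots\otimes x(D_m)$. Under (1), $|x(D)|\le L^m|D|^{1/p}$.

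**Proposition 1.** *Let $m\ge2$ and $0<v\le1$.*

*(i) At most $Cv^{-1/2}\log^{\lfloor m/2\rfloor-1}(e/v)$ boxes in $\mathcal B_m$ have volume greater than $v$.*

*(ii) For all $\eta>1/2$ and $A>0$, we have $\sum_mA^m\sum_{D\in\mathcal B_m}|D|^\eta<\infty$.*

*(iii) Under (1), $S_m(x)=\sum_{D\in\mathcal B_m}x(D)$, with absolute convergence.*

*(iv) If $p=1$, then $S_m(x)$ has another absolutely convergent expansion into rank-one tensors. At most $Cv^{-1/2}\log^{(\lfloor m/2\rfloor-2)_+/2}(e/v)$ of its terms have norm greater than $v$.*

The proof is in Appendices A and B. The count in (i) is of hyperbolic-cross type (Dũng et al., 2018). Part (iv) uses orthogonality between scales.

**Sampling the small terms.** We keep the large terms and sample the rest. This refinement of Maurey's argument is a classical idea; compare Makovoz (1996).

**Lemma 1.** *Let $u=\sum_iu_i$ in a Hilbert space, with $|u_i|\le w_i$, $w_i>0$ and $\sum_iw_i<\infty$. For $\varepsilon>0$, put $\pi_i=\min(1,w_i/\varepsilon)$ and $N_\varepsilon=\sum_i\pi_i$. Keep each index independently with probability $\pi_i$, and let $\hat u=\sum_{i\text{ kept}}u_i/\pi_i$. Then*
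$$\mathbb E\hat u=u,\qquad\mathbb E|\hat u-u|^2\le\varepsilon^2N_\varepsilon .$$
*Some realization has at most $2N_\varepsilon$ terms and squared error at most $2\varepsilon^2N_\varepsilon$.*

*Proof.* The variance is $\sum_i|u_i|^2(\pi_i^{-1}-1)\le\sum_{w_i<\varepsilon}\varepsilon w_i\le\varepsilon^2N_\varepsilon$. The number of terms divided by $N_\varepsilon$, plus the squared error divided by $\varepsilon^2N_\varepsilon$, has mean at most $2$. ∎

Suppose that $\#\{w_i>v\}\le Cv^{-s}\log^\nu(e/v)$ for $v\le1$, where $s<1$. Then for $\varepsilon\le1$,
$$N_\varepsilon=\varepsilon^{-1}\int_0^\varepsilon\#\{w_i>v\}\,dv\le C\varepsilon^{-s}\log^\nu(e/\varepsilon).$$
Choosing $\varepsilon\asymp(N^{-1}\log^\nu N)^{1/s}$ gives, for large $N$, an $N$-term approximation with error at most
$$CN^{1/2-1/s}(\log N)^{\nu/s}. \tag{2}$$

Apply this to $\Phi(x)$, each term of whose expansion is an inducing tensor supported on one level.

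- For $M<\infty$ and $p>1$, parts (i) and (iii) give $s=p/2$ and $\nu=h-1$.
- For $M<\infty$ and $p=1$, part (iv) gives $s=1/2$ and $\nu=(h-2)_+/2$.
- For $M=\infty$, part (ii) gives $\sum_iw_i^s\le C$ for every $s\in(p/2,1)$, so any such $s$ works with $\nu=0$.

Small $N$ are covered by $|\Phi(x)|\le C$. Thus (2) proves the upper bounds in Theorem 1(a) and (b).

## 4. Sparse variational inference with inducing tensors

Let $X=(x_1,\dots,x_n)$ be paths in $\mathcal X_p^L(V)$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $(k(x_i,x_j)/n)_{i,j}$. Put
$$\tau(r)=\sum_{j>r}\lambda_j,\qquad T(Z)=\frac1n\sum_i\operatorname{Var}(f_{x_i}\mid f_Z).$$
By the Eckart–Young theorem, $\tau(r)$ is the least value of $T$ over $r$ unrestricted elements of $\mathcal F$.

**Variational inference.** Let labels $Y$ be drawn from the prior model with a factorizing likelihood. The error caused by sparsity is
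$$\mathcal K(Z)=\mathbb E_Y\inf_qD_{KL}\big[q(f_Z)p(f_X\mid f_Z)\,\big\|\,p(f_X,f_Z\mid Y)\big],$$
where $q$ ranges over all distributions. Suppose that $D_{KL}[p(\cdot\mid u)\|p(\cdot\mid v)]\le\beta(u-v)^2/2$. This holds for Gaussian noise of variance $1/\beta$, and for logistic classification with $\beta=1/4$. Then
$$\mathcal K(Z)\le\beta nT(Z),\qquad\text{and for Gaussian noise}\qquad\mathcal K(Z)\ge\tfrac12\beta nT(Z). \tag{3}$$
The Gaussian case is due to Burt et al. (2020). Appendix D contains a short proof of (3).

### 4.1 The number of inducing tensors

Call $Z\subset\mathcal F$ *recurrent with $N$ states* if there is a system
$$dy=A(y)\,dx,\qquad y_0\in\mathbb R^N\text{ fixed},$$
with Lipschitz $A:\mathbb R^N\to\mathcal L(V,\mathbb R^N)$, such that on polygons $x$ each covariance $\langle z,\Phi(x)\rangle$, $z\in Z$, is a function of the final state. The set $Z$ may be of any size. For finite $M$, any $N$ inducing tensors are recurrent with $O(NM^2)$ states.

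**Theorem 2.** *Let $1\le r\le n$ and $K\ge2$.*

*(a) For every dataset there is a set $Z$ of at most $2rK$ inducing tensors with*
$$T(Z)^{1/2}\le\sqrt{2\tau(r)}+3e(K).$$

*(b) If $M<\infty$, there is a dataset of $n$ polygons with $\tau(r)=0$ on which every set of $rK$ inducing tensors has $T(Z)\ge c\,e(K)^2$.*

*(c) There is a dataset of $n$ polygons with $\tau(r)=0$ on which $T(Z)\ge cK^{-2\gamma}$ whenever $Z$ is recurrent with $rK$ states. The same bound holds if $Z$ consists of signatures of polygons with $rK$ steps in total.*

Theorem 1 and (3) turn this into the exact cost of the rank-one constraint.

**Corollary 1.** *Consider Gaussian noise and $M<\infty$, and let $\beta n/\delta$ be sufficiently large. If $r\le n$ unrestricted inducing variables achieve $\mathcal K\le\delta$, then*
$$Cr\Big(\frac{\beta n}{\delta}\Big)^{p/(4-p)}\Big(\log\frac{\beta n}{\delta}\Big)^{\theta/\gamma}$$
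*inducing tensors achieve $\mathcal K\le9\delta$. On some such datasets this many are necessary, up to the constant.*

For $p=1$ and $M\le5$ the number is of order $r(\beta n/\delta)^{1/3}$. At tolerance $\delta=r$ and fixed noise it is $r^{2/3}n^{1/3}$, which is sublinear in $n$ whenever $r$ is. Maurey's bound alone would give order $n$.

**Corollary 2.** *Let $\mu>0$. Over datasets of any size with $\tau(j)\le j^{-\mu}$ for all $j\ge1$, the worst-case error $T$ of the best $N$ inducing tensors is $N^{-\mu'+o(1)}$, where*
$$\frac1{\mu'}=\frac1\mu+\frac p{4-p}.$$

### 4.2 Algorithms

The evidence lower bound also requires the variances $k(x_i,x_i)$. Their quadratic cost in $l$ led Toth and Oberhauser to subsample long sequences. The box expansion provides an alternative.

> **Algorithm 1: Unbiased evaluation of $k(x,y)$**
>
> **Input:** paths $x,y$ satisfying (1), threshold $\varepsilon>0$.
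>
> 1. For $1\le m\le M$ and $D,D'\in\mathcal B_m$, keep the pair $(D,D')$ independently with probability $\pi_{D,D'}=\min\{1,\sigma_m^2L^{2m}(|D||D'|)^{1/p}/\varepsilon\}$.
> 2. **Output** $\displaystyle\sigma_0^2+\sum_{(D,D')\text{ kept}}\frac{\sigma_m^2}{\pi_{D,D'}}\prod_{i=1}^m\langle x(D_i),y(D_i')\rangle$.

The list in step 1 is almost surely finite and does not depend on the data. It can be drawn once and shared by all pairs of paths, and we do not count the cost of drawing it.

A *query* returns the inner product of two chosen values of the paths $x,y$. For lifted sequences it costs at most four static kernel evaluations.

**Theorem 3.** *Let $2\le M\le\infty$, and consider the worst case over all $V$ and all $x,y$ satisfying (1).*

*(a) The least root mean square error in $k(x,y)$ of a randomized algorithm making at most $N$ queries in expectation is $N^{-\gamma+o(1)}$. Algorithm 1 is unbiased and attains this rate.*

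*(b) For deterministic algorithms the least error is $N^{1/2-\gamma+o(1)}$.*

The proof is in Appendix E. For $p=1$, arc length supplies the parametrization (1) from $O(l)$ static kernel evaluations. Taking $N=l$ then gives error $l^{-3/2+o(1)}$ with $O(l)$ evaluations. This is below the order $l^{-1}$ error that can already arise from sampling a continuous path at $l$ points. With Gaussian noise the evidence lower bound is affine in $k(x_i,x_i)$, so it too is estimated without bias.

**Variations.** Let $M<\infty$.

(i) *Kernel sections.* Toth and Oberhauser restrict the factors of inducing tensors to the form $\kappa(u,\cdot)$. For a lifted sequence, $x(D)$ is a combination of at most $4^m$ products of such factors. Its coefficients sum to zero, so fixed entries at the other levels cancel. The upper bounds therefore persist, with logarithmic exponent $2(h-1)/p$ also when $p=1$.

(ii) *Non-repeating indices.* Their implementation replaces $S_m$ by $\sum_{i_1<\dots<i_m}\Delta x_{i_1}\otimes\dots\otimes\Delta x_{i_m}$. In a direct sum $V_1\oplus\dots\oplus V_m$ of copies of $V$, make each step $\Delta x_i$ successively in $V_m,\dots,V_1$. This path has $p$-variation at most $mL$, and the sum above is the $V_1\otimes\dots\otimes V_m$ component of its signature. Hence the upper bounds of Theorems 1(a) and 2(a) persist. The matching lower bounds follow by sampling our examples finely.

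(iii) *Inducing sequences.* The tensor $\sigma_mv_1\otimes\dots\otimes v_m$ is the coefficient of $t_1\cdots t_m$ in $\Phi$ of the polygon with steps $t_1v_1,\dots,t_mv_m$. By polynomial interpolation it is a combination of $(M+1)^m$ signatures. So short inducing sequences with arbitrary steps in $V$ can match inducing tensors, at a cost that depends only on the depth.

## 5. Conclusion

Signatures have rank-one approximations that converge much faster than random sampling suggests, at a rate independent of length and dimension. This rate determines how many inducing tensors are needed and how many static kernel evaluations the signature kernel requires.

The bounds are worst-case over the dimension, and faster rates are possible when it is fixed and small. The constants may be large for large $L$ or $M$. We have not treated level-wise normalization, processes rougher than Brownian motion, or whether gradient methods find the tensors constructed here.

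---

# Supplementary material

## A. Chains of dyadic intervals

Fix $m\ge2$. A *chain* is a sequence of dyadic intervals $I_0,\dots,I_m$ with $I_0=I_m=[0,1)$, in which consecutive intervals are nested, in either direction. Write $|I_i|=2^{-j_i}$ and call $j_i$ the depth.

An index $0<i<m$ is a *peak* if $j_i>\max(j_{i-1},j_{i+1})$. Peaks are not adjacent, so there are at most $\lfloor m/2\rfloor$ of them. At a peak both neighbours contain $I_i$, so they are nested. Let $J_i$ be the smaller one.

Let $b\ge0$ be a function on proper dyadic subintervals of $[0,1)$ that satisfies the Carleson condition
$$\sum_{I\subsetneq J}|I|\,b(I)^2\le C|J|\quad\text{for all dyadic }J. \tag{4}$$
In particular, $b$ is bounded. Give each chain the two weights
$$w=\prod_{i=1}^m|I_{i-1}\cap I_i|,\qquad w^*=w\prod_{i\text{ peak}}\Big(b(I_i)+\frac{|I_i|}{|J_i|}\Big)^2 .$$

**Lemma 2.** *For $0<v\le1$, at most $Cv^{-1/2}\log^\nu(e/v)$ chains have weight greater than $v$. Here $\nu=\lfloor m/2\rfloor-1$ for $w$, and $\nu=(\lfloor m/2\rfloor-2)_+/2$ for $w^*$.*

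*Proof.* There are finitely many possible sets of peaks, so fix one, of size $k$. Call the sequence of remaining intervals the *skeleton*. A pair of consecutive skeleton intervals is a *bridge* if a peak was removed between them, and an *ordinary link* otherwise. Then
$$w=W\prod_{i\text{ peak}}\Big(\frac{|I_i|}{|J_i|}\Big)^2,\qquad W=\prod_{\text{ordinary}}|I\cap I'|\prod_{\text{bridges}}|I\cap I'|^2\le1 .$$

*Step 1: the sum of $W^{1/2}$ over all skeletons is finite.* The number of skeletons with prescribed depths is $\prod2^{(j'-j)_+}$, the product being over consecutive depths $j,j'$. This equals $\prod2^{|j'-j|/2}$, because the depths start and end at zero. These skeletons therefore contribute
$$\prod_{\text{ordinary}}2^{-\min(j,j')/2}\prod_{\text{bridges}}2^{-(j+j')/2}. \tag{5}$$

An interior index $i$ that is not a peak has a neighbour in the chain of depth at least $j_i$. If that neighbour is not a peak, their ordinary link contributes $2^{-j_i/2}$. If it is a peak, then $i$ is an end of a bridge, which contributes at most $2^{-j_i/2}$. Each factor of (5) is used by at most two indices. Hence (5) is at most $\prod_i2^{-j_i/4}$, the product being over interior non-peaks. This is summable over the depths.

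*Step 2: one peak.* Fix the skeleton. The peak intervals now vary independently, each over the dyadic $I\subsetneq J$, where $J$ is the corresponding $J_i$. For $w$ and $w^*$ respectively, put
$$g(I)=\Big(\frac{|I|}{|J|}\Big)^2,\qquad g(I)=\frac1{C_0}\Big(\frac{|I|}{|J|}\Big)^2\Big(b(I)+\frac{|I|}{|J|}\Big)^2,$$
where $C_0\ge1$ is chosen so that $g\le1$. For integers $u\ge0$, let
$$n_u=\#\{I\subsetneq J:4^{-u-1}<g(I)\le4^{-u}\},\qquad F(u)=2^{-u}n_u .$$
In the first case $F\le1$.

In the second case, (4) gives $\sum_Ig(I)|J|/|I|\le C$. The $a$-th largest dyadic subinterval of $J$ has $|J|/|I|\ge a/2$. Hence any $n_u$ distinct subintervals satisfy $\sum|J|/|I|\ge n_u^2/4$. It follows that $\sum_u4^{-u}n_u^2\le C$, that is, $\|F\|_{\ell^2}\le C$.

*Step 3: all peaks.* For $k\ge1$ and $U>0$, the number of choices of peak intervals with $\prod g>4^{-U}$ is at most
$$\sum_{u\le U}2^u(F_1*\dots*F_k)(u).$$
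In the first case the convolution is at most $(1+U)^{k-1}$. In the second case $F_1$ is bounded, and so is $F_1*F_2$ by Cauchy–Schwarz. Each further factor has $\ell^1$-norm at most $C(1+U)^{1/2}$ on $[0,U]$. In both cases the count is at most $C2^U(1+U)^\nu$. This bound also holds for $k=0$, and the count is zero if $U\le0$.

Take $4^U=W/v$ in the first case and $4^U=C_0^kW/v$ in the second. A skeleton then contributes at most $C(W/v)^{1/2}\log^\nu(e/v)$ chains. Summing by Step 1 finishes the proof. ∎

## B. Expansions of signature features

Suppose that
$$\mathbf 1_{s<t}=\sum_\omega\varphi_\omega(s)\psi_\omega(t)\qquad(s\ne t), \tag{6}$$
where $\varphi_\omega$ and $\psi_\omega$ are supported in a dyadic interval $I(\omega)$. Assume that each interval carries at most four indices $\omega$, and that the partial sums by depth are uniformly bounded. For Lipschitz $x$, insert (6) for each constraint $t_i<t_{i+1}$ in $S_m$. Dominated convergence gives
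$$S_m(x)=\sum_{\omega_1,\dots,\omega_{m-1}}\ \bigotimes_{i=1}^m\int\psi_{\omega_{i-1}}\varphi_{\omega_i}\,dx, \tag{7}$$
where $\psi_{\omega_0}=\varphi_{\omega_m}=1$ and the sum is taken by increasing maximal depth. A term vanishes unless the intervals $I_i=I(\omega_i)$ form a chain. Related Haar–Schauder expansions of a single integral appear in Gubinelli et al. (2016).

### B.1 Proof of Proposition 1(i)–(iii)

Let $I^-,I^+$ be the halves of $I$. Take $\omega=I$, $\varphi_I=\mathbf 1_{I^-}$ and $\psi_I=\mathbf 1_{I^+}$. For $s<t$, the only nonzero term of (6) is the smallest dyadic interval containing both points.

The functions $\psi_{\omega_{i-1}}\varphi_{\omega_i}$, when none of them is zero, are exactly the indicators of the sides of a box in $\mathcal B_m$. Each box arises from one chain, and $|D|\le w$. So Lemma 2 gives (i).

By (i), $a_m=\sum_{D\in\mathcal B_m}|D|^\eta$ is finite for $\eta>1/2$. Put $a_0=1$, and note that $a_1=1$. Splitting according to the number of points in the left half of $[0,1)$ gives
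$$a_m=2^{-\eta m}\sum_{i=0}^ma_ia_{m-i}\qquad(m\ge2).$$
Since $2^{1-2\eta}<1$, we get $a_m\le C\sum_{0<i<m}a_ia_{m-i}$ with $C$ independent of $m$. Comparison with the Catalan numbers shows that $G(z)=\sum_ma_mz^m$ has a positive radius of convergence. The identity
$$G(z)=G(2^{-\eta}z)^2+(1-2^{1-\eta})z$$
shows that this radius is at least $2^\eta$ times itself. It is therefore infinite, which proves (ii).

For Lipschitz paths, (iii) is (7). A general path satisfying (1) has dyadic polygonal interpolants whose increments over every dyadic $I$ are at most $L|I|^{1/p}$ and converge to $x(I)$. Their signatures converge to that of $x$. Since $\sum_D|D|^{1/p}<\infty$, dominated convergence gives (iii). ∎

### B.2 Proof of Proposition 1(iv)

Parametrize $x$ so that $|\dot x|\le L$. We use the piecewise affine orthonormal basis $(e_\omega)$ of $L^2[0,1]$ due to Alpert (1993). It consists of two affine functions, attached to $[0,1)$, and two *wavelets* for each dyadic $I$. The wavelets are supported in $I$, affine on each half of $I$, and orthogonal to affine functions. With $I=I(\omega)$, put
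$$\varphi_\omega=|I|^{1/2}e_\omega,\qquad\psi_\omega(t)=|I|^{-1/2}\int_0^te_\omega .$$
The partial sums of (6) are the projections of $\mathbf 1_{[0,t)}$ onto functions that are piecewise affine on a dyadic grid. They are uniformly bounded, and exact outside the cell containing $t$. So (7) applies.

Both $\varphi_\omega$ and $\psi_\omega$ are bounded by $C$, and are $C/|I|$-Lipschitz on each half of $I$. For a wavelet, the two vanishing moments imply that $\psi_\omega$ is supported in $I$, is $C/|I|$-Lipschitz everywhere, and has mean zero. Define
$$b(I)=\frac1{|I|}\sum_{I(\omega)=I}\Big(\Big|\int\varphi_\omega\,dx\Big|+\Big|\int\psi_\omega\,dx\Big|\Big).$$

We check (4). The functions $|I|^{-1/2}\varphi_\omega$ are orthonormal. For wavelets on intervals $I\subset I'$, the mean-zero and Lipschitz properties bound the inner product of $|I|^{-1/2}\psi_\omega$ and $|I'|^{-1/2}\psi_{\omega'}$ by $C(|I|/|I'|)^{3/2}$. The Gram matrix of this second family thus has absolute row sums at most $C\sum_j2^j2^{-3j/2}<\infty$. Both families therefore satisfy a Bessel inequality. Applying it to each coordinate of $\dot x\mathbf 1_J$ and summing gives (4).

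The $i$-th factor in (7) has norm at most $C|I_{i-1}\cap I_i|$. At a peak $i$, the neighbouring functions $\psi_{\omega_{i-1}}$ and $\varphi_{\omega_{i+1}}$ vary by at most $C|I_i|/|J_i|$ on $I_i$. Replacing them by constants bounds each of the factors $i$ and $i+1$ by
$$C|I_i|\big(b(I_i)+|I_i|/|J_i|\big).$$
Different peaks involve different factors, so each term of (7) has norm at most $Cw^*$. Each chain carries at most $4^{m-1}$ terms. Lemma 2 gives the count, and with it absolute convergence. ∎

### B.3 The upper bound in Theorem 1(d)

For deterministic $g$ on the simplex, let $\mathcal I_m(g)$ be its iterated Itô integral against $x$. For adapted $H$, Cauchy–Schwarz and the Itô isometry give $\mathbb E|\int H\otimes dx|^2\le4L^2\int\mathbb E|H_t|^2dt$. By iteration,
$$\mathbb E|\mathcal I_m(g)|^2\le(2L)^{2m}\|g\|_{L^2}^2 . \tag{8}$$
Also $\mathcal I_m(\mathbf 1_D)=x(D)$.

Keep the boxes of volume greater than $v$. By Proposition 1(i), there are at most $Cv^{-1/2}\log^{h-1}(e/v)$ of them. The remaining boxes have total volume at most
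$$\int_0^v\#\{|D|>u\}\,du\le Cv^{1/2}\log^{h-1}(e/v).$$
Take $v^{1/2}\asymp N^{-1}\log^{h-1}N$ and apply (8) to the union of the remaining boxes. ∎

## C. Lower bounds

The *flattening* of a tensor of even order is the operator from its even slots to its odd slots. Galuppi and Santarsiero (2024) use it to bound exact ranks, and we use its singular values. The flattening of a rank-one tensor has rank one.

**Lemma 3.** *Let $m\le M$ be even, and suppose the flattening of $S_m(x)$ has $2K$ singular values at least $\rho$. Let $X$ consist of $r$ copies of $x$ in mutually orthogonal subspaces, each repeated at least $\lfloor n/r\rfloor$ times. Then $\tau(r)=0$. If the flattenings of all $z_m$, $z\in Z$, have their ranges in one subspace of dimension at most $rK$, then*
$$T(Z)\ge\tfrac12\sigma_m^2K\rho^2 .$$

*Proof.* There are only $r$ distinct paths, so $\tau(r)=0$. Let $B_1,\dots,B_r$ be the flattenings of their $m$-th levels, and let $P$ project onto the given subspace. The conditional variance at copy $j$ is at least $\sigma_m^2|(1-P)B_j|^2$. The $B_j$ have orthogonal ranges, so $[B_1\cdots B_r]$ has $2rK$ singular values at least $\rho$. By Eckart–Young, $\sum_j|(1-P)B_j|^2\ge rK\rho^2$. Each copy makes up a fraction at least $1/(2r)$ of the data. ∎

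The following examples are piecewise smooth and finite-dimensional. Fine inscribed polygons therefore give the same bounds.

**Consecutive circles.** Traverse $K$ circles through the origin, in mutually orthogonal planes, each in time $1/K$ and with radius $a=LK^{-1/p}/(2\pi)$. Then $|x_t-x_s|\le\min(2\pi aK|t-s|,4a)$, so (1) holds. The matrix $S_2(x)$ has $2K$ singular values equal to $\pi a^2\asymp K^{-2/p}$.

**Superposed circles.** Let
$$\zeta_t=\big(c_j(e^{2\pi ijt}-1)\big)_{j\le Q}\in\mathbb C^Q=\mathbb R^{2Q}.$$
By orthogonality of frequencies, $S_2(\zeta)$ is block diagonal. Its singular values are $\pi jc_j^2$, each occurring twice. Moreover,
$$|\zeta_t-\zeta_s|^2\le\sum_jc_j^2\min(4,4\pi^2j^2|t-s|^2). \tag{9}$$
Take $c_j^2=cj^{-1-2/p}$ if $p>1$, and $c_j^2=cj^{-3}/\log(eQ)$ if $p=1$. For small $c$, independent of $Q$, (9) shows that $\zeta$ has $p$-variation at most $L/h$.

Concatenate $h$ copies of $\zeta$ lying in orthogonal spaces $V_1,\dots,V_h$. The component of $S_{2h}$ in $V_1^{\otimes2}\otimes\dots\otimes V_h^{\otimes2}$ flattens to the $h$-th Kronecker power of $S_2(\zeta)$. Passing to this component can only decrease singular values.

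Each tuple with $j_1\cdots j_h\le Q$ thus supplies a singular value at least $cQ^{-2/p}$ if $p>1$, and at least $cQ^{-2}\log^{-h}(eQ)$ if $p=1$. There are at least $cQ\log^{h-1}(eQ)$ such tuples. Choosing $Q\asymp K/\log^{h-1}K$ gives $2K$ singular values at least
$$cK^{-2/p}(\log K)^{2(h-1)/p}\quad(p>1),\qquad cK^{-2}(\log K)^{h-2}\quad(p=1).$$

**Lower bounds in Theorems 1(a), 1(b) and 2(b).** Use consecutive circles if $M\le3$ or $M=\infty$, and superposed circles otherwise. Lemma 3 applies to any $rK$ inducing tensors. For finite $M$ it gives $T(Z)\ge cK^{-2\gamma}(\log K)^{2\theta}$, and for $M=\infty$ it gives $T(Z)\ge cK^{-2\gamma}$. The case $r=n=1$ gives the lower bounds in Theorem 1. ∎

**Proof of Theorem 1(c).** Take $c_j^2=c/j$ when $j$ is a power of two, and $c_j=0$ otherwise. By (9), $|\zeta_t-\zeta_s|^2\le L^2|t-s|$ for small $c$, uniformly in $Q$. Hence $\zeta\in\mathcal X_p^L$ for all $p\ge2$. The number of singular values of $S_2(\zeta)$ equal to $\pi c$ tends to infinity with $Q$. So does the distance from $S_2(\zeta)$ to the matrices of rank $N$. ∎

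**The lower bound in Theorem 1(d).** Let $x=LB/\sqrt d$, with $B$ a Brownian motion in $\mathbb R^d$. Let $\Delta_1,\dots,\Delta_l$ be its increments on a uniform grid, where $l=h(q+1)$. Put
$$\Sigma=\sum_{i_1<\dots<i_{2h}}\Delta_{i_1}\otimes\dots\otimes\Delta_{i_{2h}}.$$
The part of the simplex with two times in one grid cell has volume at most $C/l$. By (8), $\mathbb E|S_{2h}-\Sigma|^2\le C/l$, uniformly in $d$.

As $d\to\infty$, the Gram matrix of the increments tends in probability to $L^2/l$ times the identity. The singular values of the flattening of $\Sigma$ therefore tend to those for orthogonal increments.

For orthogonal increments, split the steps into $h$ consecutive blocks. As above, the flattening has a component equal to the $h$-th Kronecker power of $L^2/l$ times the $q\times q$ triangular matrix of ones. The $j$-th singular value of that triangular matrix is
$$\frac1{2\sin\frac{(2j-1)\pi}{4q+2}}\ge\frac q{\pi j}.$$
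For large $l$, counting tuples as before gives $2N$ singular values at least $cN^{-1}\log^{h-1}N$. Hence
$$\liminf_{d\to\infty}(\mathbb E\,e_N(x)^2)^{1/2}\ge cN^{-1/2}\log^{h-1}N-Cl^{-1/2}.$$
Let $l\to\infty$. ∎

**Proof of Theorem 2(c).** Apply Lemma 3 to consecutive circles, with $m=2$. It suffices to find $U$ of dimension at most $rK$ with $z_2\in U\otimes V$ for all $z\in Z$. For signatures of polygons, take the span of their steps.

For recurrent $Z$, take $U=(\ker A(y_0))^\perp$. Let $u\perp U$ and $v\in V$, and let $x$ have the two steps $su,tv$. By uniqueness of solutions, the state stays at $y_0$ during the first step. So the power series $\langle z,\Phi(x)\rangle$ does not depend on $s$. Its coefficient of $st$ is $\sigma_2\langle z_2,u\otimes v\rangle$, which must vanish. ∎

## D. Variational approximations

**Proof of Theorem 2(a).** Guruswami and Sinop (2012) prove the following for $q\ge r$. Every real matrix has at most $q$ columns such that projection onto their span has Frobenius error at most $\sqrt{(q+1)/(q+1-r)}$ times that of the best rank-$r$ approximation.

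Fix $e'>e(K)$. Approximate each $\Phi(x_i)$ within $e'$ by a combination $\hat\Phi_i$ of $K$ inducing tensors. Let $H$ and $\hat H$ have columns $\Phi(x_i)/\sqrt n$ and $\hat\Phi_i/\sqrt n$. Then $|H-\hat H|\le e'$, so the best rank-$r$ error of $\hat H$ is at most $\sqrt{\tau(r)}+e'$.

Select at most $2r$ columns of $\hat H$ by the quoted theorem, and let $Z$ consist of the tensors that occur in them. Then
$$T(Z)^{1/2}\le e'+\sqrt2\big(\sqrt{\tau(r)}+e'\big).$$
Since $1+\sqrt2<3$ and $e(K)>0$, a suitable $e'$ gives the claim. ∎

**Proof of (3).** Take $q=p(f_Z\mid Y)$. Given $f_Z$, let $f'$ be a copy of $f_X$ independent of $(f_X,Y)$. The averaged divergence for this $q$ is the divergence between the laws of $(f_Z,f',Y)$ and $(f_Z,f_X,Y)$. By the chain rule it equals $\mathbb E\,D_{KL}[p(Y\mid f_Z)\|p(Y\mid f')]$. By convexity this is at most
$$\mathbb E\,D_{KL}[p(Y\mid f_X)\|p(Y\mid f')]\le\frac\beta2\,\mathbb E|f_X-f'|^2=\beta nT(Z).$$

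For Gaussian noise, the optimal evidence lower bound is $\log\mathcal N(Y;0,\Gamma+\beta^{-1}I)-\beta nT(Z)/2$, where $\Gamma$ is the covariance of $\mathbb E[f_X\mid f_Z]$ (Titsias, 2009). So $\mathcal K(Z)$ is $\beta nT(Z)/2$ plus a divergence between two Gaussians. ∎

**Proof of Corollary 1.** By (3), the hypothesis gives $\beta n\tau(r)\le2\delta$. Theorem 2(a) then gives $2rK$ tensors with $\mathcal K\le8\delta+18\beta n\,e(K)^2$. On the dataset of Theorem 2(b), any $rK$ tensors have $\mathcal K\ge c\beta n\,e(K)^2$. In both bounds, solve $\beta n\,e(K)^2\asymp\delta$ for $K$, using Theorem 1(a) and $1/(2\gamma)=p/(4-p)$. ∎

**Proof of Corollary 2.** For the upper bound, take $r\asymp N^{\mu'/\mu}$ and $K\asymp N^{\mu'/(2\gamma)}$ in Theorem 2(a).

For the lower bound, use $r$ orthogonal copies of $K$ consecutive circles. The signature of one copy is $\prod_{j\le K}(1+u_j)$. In the Hilbert norm with level weights $R^m$, we have $|u_j|\le CK^{-2/p}$, since a loop has zero first level. Because the planes are orthogonal, ordered products over different subsets of the $u_j$ are orthogonal, and their norms multiply. Hence
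$$\tau(1)\le\prod_j(1+|u_j|^2)-1\le CK^{-2\gamma}.$$
Since also $\tau(r)=0$, the spectral condition holds for $r=\lfloor cK^{2\gamma/\mu}\rfloor$. Lemma 3 gives $T\ge cK^{-2\gamma}$ for any $rK\asymp K^{2\gamma/\mu'}$ tensors. ∎

## E. Proof of Theorem 3

**Upper bounds.** By Proposition 1, $k(x,y)-\sigma_0^2$ is the absolutely convergent sum of the terms $\sigma_m^2\langle x(D),y(D')\rangle$. Each is bounded by
$$w_{D,D'}=\sigma_m^2L^{2m}(|D||D'|)^{1/p}$$
and costs at most $4m$ queries. For $p/2<s<1$, Proposition 1(ii) with $\eta=s/p$ gives
$$\sum_m m\sum_{D,D'\in\mathcal B_m}w_{D,D'}^s<\infty .$$
Since $\pi_{D,D'}\le(w_{D,D'}/\varepsilon)^s$, both $N_\varepsilon$ and the expected number of queries are at most $C\varepsilon^{-s}$. Take $\varepsilon=(C/N)^{1/s}$. By Lemma 1, Algorithm 1 is unbiased, with root mean square error at most $CN^{1/2-1/s}$.

The deterministic rule keeps only the terms with $w_{D,D'}\ge\varepsilon$. Its error is at most $\varepsilon N_\varepsilon\le CN^{1-1/s}$. In both cases let $s\downarrow p/2$.

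**Lower bounds.** We use Bakhvalov's method of hidden signs (see Novak, 1988), in $V=\mathbb R^2$. Let $y$ be one positively oriented circle of length $L$. Let $x$ traverse $K=8N$ circles through the origin, each in time $1/K$, with radius $a=LK^{-1/p}/(2\pi)$ and orientations $\xi_1,\dots,\xi_K\in\{\pm1\}$. Both paths satisfy (1). The answer to a query depends on at most two signs, and we reveal those signs to the algorithm.

Work in the Banach algebra with norm $\sum_mR^m|u_m|$, and put $\Omega=e_1\otimes e_2-e_2\otimes e_1$. The $j$-th circle has signature $1+\xi_j\pi a^2\Omega+O(a^3)$. Since $p<2$, we have $Ka^2\to0$, so all products of consecutive factors are $1+o(1)$. Changing one sign from $-1$ to $+1$ therefore changes $S(x)$ by $2\pi a^2(\Omega+o(1))$, uniformly in the other signs.

The value $k(x,y)$ is a fixed bounded linear functional of $S(x)$, and this functional is positive at $\Omega$. So for large $N$, each such change increases $k(x,y)$ by at least $cK^{-2/p}$.

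A deterministic algorithm leaves at least $K/2$ signs unseen. Setting all of them to $+1$, or all to $-1$, gives the same output. The two values of $k$ differ by at least $cK^{1-2/p}$, which proves the lower bound in (b).

For a randomized algorithm, choose the signs independently and uniformly. With probability at least $1/2$ it makes at most $2N$ queries, leaving at least $K/2$ signs unseen. Condition on its internal randomness and on the revealed signs. The output is then fixed, while the unseen signs remain independent and uniform. Bessel's inequality bounds the conditional variance of $k(x,y)$ from below by
$$\sum_{j\text{ unseen}}\big(\mathbb E[\xi_j\,k(x,y)]\big)^2\ge cK^{1-4/p},$$
where the expectations are conditional. The mean square error, averaged over the signs, is thus at least $cN^{-2\gamma}$. Some choice of signs has at least this error, which proves the lower bound in (a). ∎
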